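# Stationary values of optimization problems with value function objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known necessary optimality conditions for minmin, minmax, optimistic and pessimistic bilevel programs couple up to $2n+2$ lower-level solutions. We ask whether they can hold at a whole interval of objective values. Suppose there are $n\ge3$ upper-level and $m\ge3$ lower-level variables, the data are $C^k$, and the constraints are inequalities satisfying a standard lower-level constraint qualification. Then the stationary values are always Lebesgue null exactly when $k$ is at least $n+m-2$, $n(m-1)$, $n(m-1)+m$ and $(n+1)m$, respectively. Under the calmness and coderivative assumptions of the two-level value function approach, both bilevel thresholds fall to $n(m-1)$. In each case we also find the optimal bound on the Hausdorff dimension of the stationary values.

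**Keywords.** minmax programming, bilevel programming, value functions, optimality conditions, Morse–Sard theorem

**AMS subject classifications.** 49J52, 58K05, 90C31, 90C47

## 1. Introduction

Let $x\in\mathbb R^n$ and $y\in\mathbb R^m$. Let $F,f$ be real-valued and $G,g$ vector-valued functions of class $C^k$, and put
$$
\begin{aligned}
X&:=\{x\mid G(x)\le0\}, & K(x)&:=\{y\mid g(x,y)\le0\},\\
\varphi(x)&:=\inf_{y\in K(x)}f(x,y), & S(x)&:=\operatorname*{arg\,min}_{y\in K(x)}f(x,y),\\
\varphi_o(x)&:=\inf_{y\in S(x)}F(x,y), & \varphi_p(x)&:=\sup_{y\in S(x)}F(x,y).
\end{aligned}
$$
Write $S_o(x)$ for the set of points attaining $\varphi_o(x)$. Minimizing $\varphi_o$ or $\varphi_p$ over $X$ is the optimistic or the pessimistic bilevel program. For $f=0$ these are the minmin and the minmax program.

Zemkoho [17] derives necessary optimality conditions for all four problems from one estimate for the two-level value function $\varphi_o$; see also [5]. For our data, his Corollaries 3.7(i) and 4.2(i) have the form
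$$
(\xi_i,0)=\nabla f(x,y_i)+\nabla g(x,y_i)^\top u_i,\qquad y_i\in S(x),\tag{1.1}
$$
$$
\Big(x_j^*+r_j\sum_i\mu_i\xi_i,\,0\Big)=\nabla F(x,\tilde y_j)+r_j\nabla f(x,\tilde y_j)+\nabla g(x,\tilde y_j)^\top\tilde u_j,\qquad \tilde y_j\in S_o(x),\tag{1.2}
$$
$$
\sum_j\eta_jx_j^*\pm\nabla G(x)^\top\alpha=0.\tag{1.3}
$$
Each of $i,j$ takes at most $n+1$ values, $(\mu_i)$ and $(\eta_j)$ are convex weights, and $r_j\ge0$. The multipliers $u_i,\tilde u_j,\alpha$ are nonnegative and vanish on inactive constraints.

The optimistic conditions have a single index $j$ and the sign $+$. The pessimistic conditions have the sign $-$, with $F$ replaced by $-F$, also in $S_o$. For the minmin and minmax programs, $f=0$ and $r_j=0$. A point $x\in X$ satisfying the relevant system is *stationary*, and its objective value is a *stationary value*.

For a $C^k$ function on $\mathbb R^n$, Fermat's rule excludes almost every objective value when $k\ge n$ [9], and may fail to do so when $k<n$ [14]. System (1.1)–(1.3) has many more unknowns. **How smooth must the data be for it to exclude almost every value?**

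We use two assumptions at a point $\bar x$.

**(A1)** For every $\bar y\in S(\bar x)$ there is $C$ such that, near $(\bar x,\bar y)$,
$$\operatorname{dist}(y,K(x))\le C|g(x,y)_+|.$$

**(A2)** The function $\varphi$ is Lipschitz near $\bar x$, and for every $\bar y\in S_o(\bar x)$ there is $C$ such that, near $(\bar x,\bar y)$,
$$\operatorname{dist}(y,S(x))\le C\big(|g(x,y)_+|+(f(x,y)-\varphi(x))_+\big).$$

The lower-level Mangasarian–Fromovitz constraint qualification (MFCQ) implies (A1) [11]. If $f=0$ and $K(\bar x)\neq\emptyset$, then (A1) implies (A2).

The hypotheses of [17, Theorem 3.2] imply both assumptions. Indeed, the proof of that theorem shows that $\varphi$ is Lipschitz and that $K$ and $S$ are Lipschitz-like at the points concerned. Its calmness hypotheses bound the distances to the graphs of $K$ and $S$, and the Lipschitz-like property converts these into distances to $K(x)$ and $S(x)$.

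In what follows, we count only stationary points at which the stated assumptions hold. A class of problems has *critical order* $d$ if:

- **(a)** for $k\ge d$, the stationary values of every $C^k$ problem have zero Hausdorff measure $\mathcal H^{d/k}$, and hence zero Lebesgue measure;
- **(b)** the stationary values of some $C^{d-1}$ problem contain an interval, and for each $k\ge d$ there are $C^k$ problems whose stationary values have dimension arbitrarily close to $d/k$.

**Theorem 1.1** (critical orders). *For $n,m\ge3$, the critical orders are as follows.*

| Assumptions | minmin | minmax | optimistic | pessimistic |
|---|---|---|---|---|
| (A1) | $n+m-2$ | $n(m-1)$ | $n(m-1)+m$ | $(n+1)m$ |
| (A1), (A2) | $n+m-2$ | $n(m-1)$ | $n(m-1)$ | $n(m-1)$ |

*All the examples in (b) satisfy the lower-level MFCQ everywhere. Those for the second row satisfy all the hypotheses of [17, Theorem 3.2].*

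The closest earlier result is due to Barbet, Dambrine, Daniilidis and Rifford [1], who improved on [10]. They minimize a $C^k$ function over a fixed compact $m$-manifold and show that the Clarke critical values of the value function are null for $k\ge n+m(n+1)$. Such a manifold is covered by finitely many closed coordinate balls, which can be placed disjointly in $\mathbb R^m$ and described by one regular inequality. For $n,m\ge3$, Theorem 1.1 therefore lowers their order to $n(m-1)$ while allowing the feasible set to move. Our minmax example uses a moving set, and we do not claim that this order is optimal for a fixed one.

Quantitative results for maxima of smooth families are given in [12, 16], and tame mappings are treated in [7]. Two-level value functions of $C^\infty$ data can be essentially arbitrary semicontinuous functions [3], so the bilevel entries of the first row cannot come from regularity of the objective.

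Section 2 contains the analytic tools. In Section 3 we determine how many derivatives each lower-level solution in (1.1)–(1.3) costs. Sections 4 and 5 deduce the results for the optimistic and the pessimistic problem and give the matching examples.

## 2. Tools from differential analysis

The letter $C$ denotes constants that may change from line to line. The first lemma is an anisotropic form of a classical density argument; cf. [2].

**Lemma 2.1** (null images). *Let $A\subseteq\mathbb R^l$ and let $v:A\to\mathbb R$ satisfy $|v(z)-v(z')|\le C\sum_i|z_i-z_i'|^{k_i}$ with all $k_i\ge2$. Then $\mathcal H^\gamma(v(A))=0$ for $\gamma=\sum_i1/k_i$.*

*Proof.* We may assume that $A$ is compact. Take a grid of boxes with sides $\varepsilon^{1/k_i}$ and divide each box into $L^l$ congruent cells. There are $O(\varepsilon^{-\gamma})$ boxes meeting $A$.

If all cells of a box meet $A$, any two of its points in $A$ are joined by $O(L)$ steps between adjacent cells. Each step changes $v$ by at most $C\varepsilon L^{-2}$, so the oscillation on the box is at most $C\varepsilon/L$.

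On any other box meeting $A$, the oscillation is at most $C\varepsilon$. Such a box contains a cell that lies outside $A$ and within distance $o(1)$ of it. For fixed $L$, there are therefore $o(\varepsilon^{-\gamma})$ of these boxes. Hence $\mathcal H^\gamma(v(A))\le CL^{-\gamma}$ for every $L$. □

The next lemma refines Morse's decomposition of a critical set [9]. A different parametric refinement appears in [8].

**Lemma 2.2** (moving a critical point to another fiber). *Let $k\ge2$ and $\Gamma\subseteq\mathbb R^p\times\mathbb R^q$. Let $h(a,b)$ be a $C^k$ mapping near $\Gamma$ with $\nabla_bh=0$ on $\Gamma$. Then $\Gamma$ is a countable union of pieces, each with a constant $C$ and a set $I\subseteq\{1,\dots,p\}$, such that for any $z=(a,b)$ and $z'=(a',b')$ in one piece there is $\hat z=(a',\hat b)$ with*
$$
|\hat z-z|\le C|a-a'|,\qquad |h(\hat z)-h(z')|\le C|z-z'|^k.\tag{2.1}
$$
*If $\nabla h=0$ on $\Gamma$, then also*
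$$
|h(\hat z)-h(z)|\le C\big(|a_I-a_I'|^k+|b-b'|^{2k-2}\big),\tag{2.2}
$$
*and the last term can be omitted when $|I|=p$.*

*Proof. Step 1: decomposition.* A *flag* for a set is a chain $V_2\subseteq\dots\subseteq V_k=\mathbb R^{p+q}$ of embedded submanifolds containing it, with $V_s$ of class $C^s$. Every set has the trivial flag. We claim that a set with a flag is a countable union of sets $\Gamma'$ having flags with these properties:

- **(F1)** for each $s$, the rank of the projection onto $a$, restricted to $T_zV_s$, is independent of $z\in\Gamma'$;
- **(F2)** for $s<k$, a locally defined $C^s$ function on $V_s$ that vanishes on $\Gamma'$ has zero differential on $\Gamma'$.

We use lexicographic induction on $(\dim V_k,\dots,\dim V_2)$. A finite splitting gives (F1). Next, remove all points near which the set is a countable union of sets with smaller flags. Lindelöf's theorem and the induction hypothesis take care of the removed part.

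The remainder $\Gamma'$ satisfies (F2). Otherwise, near some point of $\Gamma'$, it would lie in a $C^s$ hypersurface of $V_s$. This hypersurface could replace $V_2,\dots,V_s$, so the point would have been removed.

It now suffices to work near a point of such a set $\Gamma'$. By (F1), each $V_s$ has a chart consisting of ambient coordinates $(a_{I_s},b_{J_s})$ in which
$$
\partial a/\partial b_{J_s}=0\quad\text{on }\Gamma'.\tag{2.3}
$$

*Step 2: estimates along chains.* Let $z_1\in\Gamma'$ and $z_s\in V_s$ for $2\le s\le t$, where $t\le k$. Put $\rho_s:=|z_s-z_{s-1}|\le1$. We claim:

- **(E$_t$)** if $\chi\in C^{t-1}(V_t)$ vanishes on $\Gamma'$, then $|\chi(z_t)|\le C\sum_{s=2}^t\rho_s^{t+1-s}$;
- **(D$_t$)** if $\chi\in C^t(V_t)$ and $d\chi=0$ on $\Gamma'$, then $|\chi(z_t)-\chi(z_1)|\le C\sum_{s=2}^t\rho_s^{t+2-s}$.

Assertion (E$_2$) is Lipschitz continuity. To derive (D$_t$) from (E$_t$), join $z_{i-1}$ to $z_i$ by a segment in the chart of $V_i$. For a point $z$ on it, apply (E$_t$) to the partial derivatives of $\chi$ and the chain $z_1,\dots,z_{i-1},z,\dots,z$. The variation of $\chi$ on the segment is then at most $C\sum_{s\le i}\rho_i\rho_s^{t+1-s}$, and
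$$
\rho_i\rho_s^{t+1-s}\le\rho_s^{t+2-s}+\rho_i^{t+2-i}\qquad(s\le i).
$$
To derive (E$_{t+1}$), apply (F2) and (D$_t$) to $\chi|_{V_t}$, and add $C\rho_{t+1}$ for the last step.

*Step 3: construction of $\hat z$.* Let $\delta:=|z-z'|$. Let $\pi_s:V_s\to V_s$ replace the chart coordinates $a_{I_s}$ by $a'_{I_s}$. Join $z'=\gamma(0)$ to $z=\gamma(1)$ by a chart segment $\gamma$ in $V_2$, and put
$$\gamma_s:=\pi_s\circ\dots\circ\pi_2\circ\gamma,\qquad \hat z:=\gamma_k(1).$$
The curve $\gamma_s$ starts at $z'$, has length at most $C\delta$, and keeps $a_{I_s}$ constant.

We show by induction on $s$ that every $\chi\in C^s(V_s)$ with $\partial\chi/\partial b_{J_s}=0$ on $\Gamma'$ varies by at most $C\delta^s$ along $\gamma_s$. By (2.3), this includes the estimate $|a(\gamma_s(\tau))-a'|\le C\delta^s$.

By the earlier cases, the chain $z',\gamma_2(\tau),\dots,\gamma_s(\tau)$ has $\rho_i\le C\delta^{i-1}$. Since $(i-1)(s+1-i)\ge s-1$ for $2\le i\le s$, assertion (E$_s$) gives $|\partial\chi/\partial b_{J_s}|\le C\delta^{s-1}$ on $\gamma_s$. Integration completes the induction. The case $s=k$ gives the second inequality in (2.1).

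Finally, consider the chain $z,\gamma_2(1),\dots,\gamma_k(1)$, and put $I:=I_2$. Each step is at most $C$ times the current distance of the $a$-coordinate from $a'$. This proves the first inequality in (2.1). Moreover,
$$\rho_2\le C|a_I-a_I'|,\qquad \rho_s\le C\delta^{s-1}\quad(s\ge3),$$
and the latter steps vanish if $|I|=p$. We have $(s-1)(k+2-s)\ge2k-2$ for $3\le s\le k$, and $\delta\le C(|a_I-a_I'|+|b-b'|)$. Thus (D$_k$) yields (2.2). □

The examples use digit expansions, in the spirit of Whitney [14] and Ferry [6]. Given $d$ and $k\ge d-1$, fix $\vartheta\in(0,1)$ and a large integer $N$. Set
$$
B:=\max\{N^d,\lceil(4N)^{k+\vartheta}\rceil\},\qquad E(D):=\Big\{\sum_{\nu\ge1}d_\nu B^{-\nu}\,\Big|\,d_\nu\in\{0,\dots,D-1\}\Big\}.
$$
Then
$$
E(D)+D\,E(D')=E(DD').\tag{2.4}
$$
If $k=d-1$, then $E(N^d)=[0,1]$. If $k\ge d$, its dimension $d\log N/\log B$ tends to $d/(k+\vartheta)$ as $N\to\infty$. **To prove (b), it therefore suffices to find a $C^k$ problem whose stationary values contain a nonzero multiple of $E(N^d)$.**

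For $D\le(2N)^l$, choose distinct vectors $c_0,\dots,c_{D-1}\in\{0,2,\dots,4N-2\}^l$. Let $\mathcal C(l,D)$ consist of the points $\sum_\nu c_{d_\nu}(4N)^{-\nu}$, and let $\kappa$ send such a point to $\sum_\nu d_\nu B^{-\nu}\in E(D)$. Points whose digits first differ at place $\nu$ are at least $(4N)^{-\nu}$ apart. Hence
$$
|\kappa(\sigma)-\kappa(\sigma')|\le C|\sigma-\sigma'|^{k+\vartheta}.\tag{2.5}
$$
The same holds for any series $\sum a_\nu B^{-\nu}$ with bounded coefficients, where $a_\nu$ depends only on the first $\nu$ digits.

By Whitney's extension theorem [13, Chapter VI], a function satisfying (2.5) on a compact set $\mathcal C$ has a $C^k$ extension satisfying (2.5) for all $\sigma$ and all $\sigma'\in\mathcal C$. In particular, its gradient vanishes on $\mathcal C$. We always use such extensions. Below, $\mathcal C$ is a finite disjoint union of rescaled copies of the sets above, possibly together with a ball.

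## 3. Critical values of the two-level value function

Throughout this section, $m\ge3$ and $k\ge4$. Thus $(m-2)(k-2)\ge2$, or equivalently
$$
\frac m{2k-2}\le\frac{m-1}k.\tag{3.1}
$$
Let $\Sigma$ be the set of triples $\zeta=(x,v,w)=(x,\varphi_o(x),\varphi(x))$ for which $x\in X$ satisfies (A1) and (1.1)–(1.3), with either sign. Fix one solution of the system for each such $x$.

We call the points $y_i$ *lower responses* and the points $\tilde y_j$ *upper responses*. Let $A$ be the set of constraints active at a response. Depending on its kind, the response is a zero of
$$
H(\zeta,y):=(g_A,\ f-w)\qquad\text{or}\qquad H(\zeta,y):=(g_A,\ f-w,\ F-v).
$$
Its *freedom* is $m-\operatorname{rank}\nabla_yH$, and its *space* is
$$
W:=\{\nabla_\zeta H^\top\lambda\mid\nabla_yH^\top\lambda=0\}\subseteq\mathbb R^{n+2}.
$$
Thus $W^\perp$ consists of the $\dot\zeta$ for which $\nabla H(\dot\zeta,\dot y)=0$ has a solution $\dot y$.

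By (1.1) and (1.2), the spaces of $y_i$ and $\tilde y_j$ contain, respectively,
$$
\theta_i:=(\xi_i,0,-1),\qquad \nu_j:=\Big(x_j^*+r_j\sum_i\mu_i\xi_i,\,-1,\,-r_j\Big).
$$
Let $W_0$ be spanned by the vectors $(\nabla G_l(x),0,0)$ of the active upper-level constraints. With $e:=(0,-1,0)$ and $r:=\sum_j\eta_jr_j$, equation (1.3) gives
$$
e\in W_0+\sum_j\eta_j\nu_j-r\sum_i\mu_i\theta_i.\tag{3.2}
$$

By (A1) and exact penalization, every point of $S(x)$ has a lower-level Lagrange multiplier. So the space of an upper response also contains a vector $(\xi,0,-1)$. Hence $\dim W\ge1$ for lower responses and $\dim W\ge2$ for upper ones. A response is *simple* if equality holds.

We call $\omega\in W$ *admissible* for a response $\bar y$ at $\bar\zeta$ if
$$
\langle\omega,\zeta'-\zeta\rangle\ge-C|H(\zeta,y)|-o(|\zeta'-\zeta|)\tag{3.3}
$$
as $(\zeta,y)\to(\bar\zeta,\bar y)$ and $\Sigma\ni\zeta'\to\bar\zeta$. This inequality is how the global optimality of the responses enters the argument.

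**Lemma 3.1** (structure of the responses). *Let $\bar\zeta\in\Sigma$.*

(i) *A nonsimple response has freedom at most $m-1$.*

(ii) *For a simple lower response, $\theta_i$ is admissible.*

(iii) *Suppose that (A2) holds and some response is simple. Then there is $\theta=(\xi,0,-1)$ that lies in the space of every upper response and equals $\theta_i$ for every simple lower response. For a simple upper response, $W=\operatorname{span}\{\theta,\nu_j\}$, and $\theta,-\theta,\nu_j$ are admissible.*

*Proof.* (i) Suppose $\nabla_yH=0$. By (A1), for each $\dot x$ the set $K(\bar x+\tau\dot x)$ contains a point within $O(\tau)$ of $\bar y$. Hence $\nabla_xg_A\dot x\le0$ for all $\dot x$. So $\nabla g_A=0$ and the response is simple.

(ii) Write $\theta_i=(\xi,0,-1)$. The description of $W^\perp$ gives a linear map $L$ with $\nabla g_A(\dot x,L\dot x)=0$ and $\nabla f(\dot x,L\dot x)=\langle\xi,\dot x\rangle$.

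Take $(\zeta,y)$ near $(\bar\zeta,\bar y)$ and any $x'$ near $\bar x$. Put $y':=y+L(x'-x)$ and $R:=|H(\zeta,y)|+o(|x'-x|)$. Then
$$
g_A(x',y')=O(R),\qquad f(x',y')=w+\langle\xi,x'-x\rangle+O(R).\tag{3.4}
$$
By (A1), $K(x')$ contains a point within $O(R)$ of $y'$. Therefore
$$
\varphi(x')\le w+\langle\xi,x'-x\rangle+O(R),\tag{3.5}
$$
which proves (ii).

(iii) Let $\bar y$ be any upper response and $u$ a lower-level multiplier for it. Put $\mathcal L:=f+\langle u,g\rangle$ and write $\nabla\mathcal L(\bar x,\bar y)=(\xi',0)$. By (A2), $S(x')$ contains a point $y'$ with $|y'-\bar y|\le C|x'-\bar x|$. Thus
$$
\varphi(x')\ge\mathcal L(x',y')=\varphi(\bar x)+\langle\xi',x'-\bar x\rangle+o(|x'-\bar x|).
$$
A simple upper response remains simple when regarded as a lower one. So every simple response gives the reverse inequality (3.5) at $(\zeta,y)=(\bar\zeta,\bar y)$, with its own $\xi$. All these vectors $\xi$ and $\xi'$ must coincide, which defines $\theta$.

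Next, for $(x,y)$ near $(\bar x,\bar y)$, let $y^*$ be a point of $S(x)$ nearest to $y$. Then
$$
f(x,y)-\varphi(x)\le\mathcal L(x,y)-\mathcal L(x,y^*)+C|g_A(x,y)|\le o(|y-y^*|)+C|g_A(x,y)|.
$$
Inserting this in (A2) gives
$$
\operatorname{dist}(y,S(x))\le C|g_A(x,y)|.\tag{3.6}
$$

Now let $\bar y$ be simple, and write $\nu_j-r_j\theta=(x^\circ,-1,0)$. We can choose $L$ so that (3.4) holds together with
$$F(x',y')=v+\langle x^\circ,x'-x\rangle+O(R).$$
By (3.6), $S(x')$ contains a point within $O(R)$ of $y'$. Hence
$$
\varphi(x')=w+\langle\xi,x'-x\rangle+O(R),\qquad \varphi_o(x')\le v+\langle x^\circ,x'-x\rangle+O(R).
$$
So $\pm\theta$ and $\nu_j-r_j\theta$ are admissible, and therefore so is $\nu_j$. □

We now select some of the responses at $\zeta$ and label each *full* or *discounted*. Let $U$ be the sum of $W_0$ and the spaces of the full responses. Let $\mathcal W$ be the sum of $U$ and the spaces of the discounted ones.

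The selection is a *certificate* if there are $\omega_1,\dots,\omega_l$, with $l\ge0$ and each admissible for some discounted response, such that
$$
\mathcal W=U+\operatorname{span}\{\omega_1,\dots,\omega_l\},\qquad \pm e\in U+\omega_1+\dots+\omega_l\tag{3.7}
$$
for one of the signs. Let $s$ be the number of discounted responses, and let $p$ be $n+2-\dim\mathcal W$ plus the total freedom of the full ones. The *cost* of the certificate is
$$
\begin{cases}p&\text{if }s=0\text{ or }\mathcal W=\mathbb R^{n+2},\\ p-1+s(m-1)&\text{otherwise.}\end{cases}
$$

**Proposition 3.2** (counting principle). *For $d>0$, the values $v$ at the points of $\Sigma$ having a certificate of cost at most $d$ form an $\mathcal H^{d/k}$-null set.*

*Proof.* We may localize and split into countably many parts as often as needed. So assume that the certificates agree in the number, kinds, labels, active sets and freedoms of their responses, in the active set of $G$, and in $\dim\mathcal W$. Let $\Gamma$ be the set of tuples consisting of $\zeta$ and the selected responses.

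For each response, choose a maximal invertible minor of $\nabla_yH$, and solve the corresponding equations for the corresponding coordinates of $y$. Collect the remaining coordinates in $\beta$ for the full responses and in $b$ for the discounted ones. Then $\dim b\le sm$.

Substitute into all the systems $H$ and append the active components of $G$. This gives a $C^k$ map $\tilde H(\zeta,\beta,b)$. Since the ranks are constant on $\Gamma$, at each of its points
$$
\tilde H=0,\qquad\nabla_{\beta,b}\tilde H=0,\qquad\text{the rows of }\nabla_\zeta\tilde H\text{ span }\mathcal W.\tag{3.8}
$$
The part $\tilde H_U(\zeta,\beta)$ coming from $G$ and the full responses has row space $U$.

In each of the two cases below, we first pass to a piece from Lemma 2.2. We then work near one point of that piece, and take $U$, $\mathcal W$ and the $\omega_i$ at that point. We write $P_U$ for the orthogonal projection onto $U$.

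*Case 1: $\mathcal W=\mathbb R^{n+2}$.* Apply Lemma 2.2 to $\tilde H_U$, with $(\zeta,\beta)$ in the roles of $(a,b)$. For two points of the piece, put $\Delta:=\zeta'-\zeta$. Linearizing $\tilde H_U(\hat z)-\tilde H_U(z)$ and using (2.1), we get
$$
|P_U\Delta|\le C(|\Delta|+|\beta-\beta'|)^k+o(|\Delta|).
$$
Inequality (3.3), used in both directions with $H=0$, gives $\langle\omega_i,\Delta\rangle=o(|\Delta|)$. Since $U$ and the $\omega_i$ span $\mathbb R^{n+2}$, it follows that $|\Delta|\le C|\beta-\beta'|^k$. Here $\dim\beta=p$, so Lemma 2.1 applies.

*Case 2: $\mathcal W\ne\mathbb R^{n+2}$.* Solve $\dim\mathcal W$ independent components of $\tilde H=0$ for as many coordinates of $\zeta$. Let $a\in\mathbb R^p$ consist of $\beta$ and the remaining coordinates of $\zeta$.

Now $v$ and $\tilde H$ are $C^k$ functions of $(a,b)$. Their derivatives vanish on $\Gamma$, by (3.8) and because $e\in\mathcal W$ at every point. For two points $z,z'$, Lemma 2.2 gives $\hat z=(a',\hat b)$, with associated triple $\hat\zeta$, such that
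$$
|\hat v-v|+|\tilde H(\hat z)|\le C\varepsilon,\qquad \varepsilon:=|a_I-a_I'|^k+|b-b'|^{2k-2}.\tag{3.9}
$$
The last term is absent if $|I|=p$.

Put $\Delta:=\zeta'-\hat\zeta$ and $R:=C\varepsilon+o(|\Delta|)$. The points $\hat z$ and $z'$ share $\beta'$, so linearizing $\tilde H_U$ gives $|P_U\Delta|\le R$. Admissibility gives $\langle\omega_i,\Delta\rangle\ge-R$, and hence $\langle\omega_i,\Delta\rangle\ge|\langle\omega_i,\Delta\rangle|-2R$.

Only the coordinates of $\Delta$ for which we solved can be nonzero. Therefore
$$
|\Delta|\le C\Big(|P_U\Delta|+\sum_i|\langle\omega_i,\Delta\rangle|\Big).
$$
With the sign in (3.7) and some $c>0$, we obtain
$$
\pm(\hat v-v')=\langle\pm e,\Delta\rangle\ge c|\Delta|-CR\ge-C\varepsilon.
$$
By (3.9), $\pm(v-v')\ge-C\varepsilon$. Exchanging $z$ and $z'$ gives $|v-v'|\le C\varepsilon$.

If $s=0$ or $|I|=p$, Lemma 2.1 applies with $\gamma\le p/k$. Otherwise it applies with $\gamma\le(p-1)/k+sm/(2k-2)$. In both cases $\gamma\le d/k$, by (3.1). □

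**Theorem 3.3** (size of the set of critical values). *The values $v$ form an $\mathcal H^{d/k}$-null set on each of the following parts of $\Sigma$:*

(i) *all of $\Sigma$, with $d=(n+1)m$;*

(ii) *the points with one upper response, with $d=n(m-1)+m$;*

(iii) *the points satisfying (A2), with $d=n(m-1)$;*

(iv) *the points satisfying (A2) with one upper response and $r=0$, with $d=n+m-2$.*

*Proof.* We construct certificates from (3.2). To select *greedily* from a list means to keep a response only if it enlarges the sum of the spaces already kept.

(i) Select greedily from all responses, starting with an upper one, and label them full. If $t+1$ are kept, then $\dim\mathcal W\ge t+2$. So $t\le n$, and the cost is at most $n-t+(t+1)m\le(n+1)m$.

(ii) Start with the upper response and greedily add the nonsimple lower ones, keeping $t$ of them. Label all these responses full. Then $\dim U\ge t+2$.

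By (3.2), modulo $U$, the vector $-e$ lies in the cone generated by the $\theta_i$ of the simple lower responses. By Carathéodory's theorem, it is a positive combination of $s\ge0$ of them that are independent modulo $U$. Discount these responses.

Lemma 3.1(ii) shows that this is a certificate, and $\dim\mathcal W\ge s+t+2$. So $s+t\le n$. By Lemma 3.1(i), the cost is at most
$$
n-s-t+m+(s+t)(m-1)\le n(m-1)+m.
$$

(iii) Select greedily from the nonsimple responses, starting with an upper one if possible. Label the $t$ responses kept as full. Put $U':=U+\mathbb R\theta$ if some response is simple, and $U':=U$ otherwise. There are two possibilities.

- A nonsimple upper response exists. Then $U'=U$ by Lemma 3.1(iii), and $\dim U\ge t+2$.
- None exists. Then $U'\subseteq e^\perp$ and $\dim U'\ge t+1$.

In both cases $t\le n$. By (3.2) and Lemma 3.1(iii), modulo $U'$, the vector $e$ is a positive combination of the $\nu_j$ of $s\ge0$ simple upper responses. We may take these vectors independent modulo $U'$. Discount the corresponding responses.

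If $s=0$, the first possibility holds and $e\in U$. The cost is at most $n-t+t(m-1)\le n(m-1)$.

If $s\ge1$, positive multiples of $\theta$, $-\theta$ and the chosen $\nu_j$ satisfy (3.7), and $\dim\mathcal W\ge s+t+1$. When $\mathcal W=\mathbb R^{n+2}$, the cost is at most $t(m-1)\le n(m-1)$. Otherwise $s+t\le n$, and the cost is at most
$$n-s-t+(s+t)(m-1)\le n(m-1).$$

(iv) Here $e\in W_0+\nu_1$, and we select only the upper response. If it is nonsimple, label it full; then $\dim\mathcal W\ge3$ and its freedom is at most $m-1$. If it is simple, discount it; then $p\le n$. Either way the cost is at most $n+m-2$. □

## 4. The optimistic bilevel programming problem

From now on $n,m\ge3$. Every order in Theorem 1.1 is then at least $4$, so Section 3 applies when $k\ge d$. In all examples $X=\mathbb R^n$, and $e_i$ denotes the $i$th unit vector.

Most of the examples use the same feasible set. Write $y=(\sigma,\tau)\in\mathbb R^{m-1}\times\mathbb R$, and let $j\le n$ and $D'\le(2N)^{m-1}$. In the open unit ball of $\mathbb R^{m-1}$, place disjoint copies $\mathcal C_1,\dots,\mathcal C_j$ of $\mathcal C(m-1,D')$. When stated, add a closed ball $\mathcal C_0$ disjoint from them. Let $\mathcal C$ be the union.

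Extending coefficients as in Section 2, we get a $C^k$ function $\psi(x,\sigma)$, affine in $x$, with
$$
\psi=x_i-\kappa(\sigma)\ \text{ on }\mathcal C_i\ (i\ge1),\qquad\psi=0\ \text{ on }\mathcal C_0,\qquad\nabla_\sigma\psi=0\ \text{ on }\mathcal C.
$$
Let $\pi(\sigma)$ be a large multiple of the $(k+\vartheta)$th power of the regularized distance to $\mathcal C$ [13, Chapter VI]. It is $C^k$, nonnegative and zero on $\mathcal C$. For $\|x\|_\infty\le2$ and $\sigma^*\in\mathcal C$ nearest to $\sigma$, it satisfies
$$
\pi(\sigma)\ge|\psi(x,\sigma)-\psi(x,\sigma^*)|.\tag{4.1}
$$
Define
$$
K(x):=\{(\sigma,\tau)\mid|\sigma|^2\le1,\ \ \pi\pm\psi\le\tau\le\pi+\psi^2+1\}.\tag{4.2}
$$

This mapping is locally bounded, and $\tau\ge0$ on its graph. The lower and upper bounds on $\tau$ are never active together. So a direction $(-\sigma,\pm T)$ with $T$ large verifies MFCQ at every feasible point.

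If $x_i\in E(D')$, choose $\sigma_i\in\mathcal C_i$ with $\kappa(\sigma_i)=x_i$. Then $y_i:=(\sigma_i,0)$ minimizes $\tau$ over $K(x)$. The constraint $\pi+\psi-\tau\le0$ is active there, and
$$
\nabla\tau+\nabla(\pi+\psi-\tau)=(e_i,0).\tag{4.3}
$$

Finally, put $D:=N^{m-1}$ and $\ell(x):=\sum_i\lambda_ix_i$, where $\lambda_i=cD^{i-1}$ and $\sum_i\lambda_i=1$. By (2.4), $\ell(E(D)^n)=cE(D^n)$.

**Theorem 4.1** (critical order of the optimistic problem). *The critical order is $n(m-1)$ under (A1) and (A2), and $n(m-1)+m$ under (A1) alone.*

*Proof.* Property (a) follows from Theorem 3.3(iii) and (ii). We prove (b).

*Under (A1) and (A2).* Use (4.2) with $j=n$, $D'=D$ and a ball $\mathcal C_0$ centered at $\sigma_0$. Let
$$f:=\tau,\qquad F:=\ell(x)+|\sigma-\sigma_0|^2.$$
Then $\varphi=0$ and $S_o(x)=\{(\sigma_0,0)\}$. Near this point, the lower-level problem is to minimize $\tau$ subject to $\tau\ge0$. So (A2) and the hypotheses of [17, Theorem 3.2] hold.

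For $x\in E(D)^n$, equation (4.3) gives (1.1) with $\xi_i=e_i$. Taking $\mu_i=\lambda_i$ and $r_1=1$ gives (1.2) with $x_1^*=0$. The stationary values therefore contain $cE(N^{n(m-1)})$.

*Under (A1).* We let the upper response contribute $m$ further dimensions, and store its digits in $x_1$ at the rate of one bit per place. Use (4.2) with $j=n$, $D'=2D$ and $\mathcal C_0$. Place a copy $\mathcal C'$ of $\mathcal C(m,N^m)$, with digit map $\kappa'$, in the interior of $\mathcal C_0\times[\frac12,1]$.

For $y\in\mathcal C'$, write its successive digits as binary words of a fixed length, and concatenate them into a sequence $b_1,b_2,\dots$. The function $\iota(y):=D\sum_\nu b_\nu B^{-\nu}$ satisfies (2.5). Consider the compact set
$$
T:=\{(z+\iota(y)e_1,\ y)\mid z\in E(D)^n,\ y\in\mathcal C'\}.
$$
For $(x,y)\in T$ we have $x\in E(2D)^n$. The base-$B$ digits of $x_1$ are unique and determine all the $b_\nu$. So $x$ determines $y$.

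Choose a smooth $\phi(x,y)\ge0$ with zero set $T$ that equals $1$ for $\tau\le\frac14$. Choose a smooth $\chi(\tau)$ that vanishes for $\tau\ge\frac14$ and has $\chi(0)$ large. Put
$$
f:=\tau\phi(x,y),\qquad F:=\ell(x-\iota(y)e_1)+cD^n\kappa'(y)+\chi(\tau).
$$
For $(x,y)\in T$, the set $S(x)$ consists of $y$ and the feasible points with $\tau=0$. The term $\chi$ ensures that $S_o(x)=\{y\}$.

At $(x,y)$ we have $\nabla f=0$ and $\nabla F=(\nabla\ell,0)$. Hence $\xi_i=e_i$, $\mu_i=\lambda_i$ and $r_1=1$ again show that $x$ is stationary. By (2.4), the corresponding values fill $cE(N^{n(m-1)+m})$. □

**Remark 4.2** (the classical optimistic conditions). The conditions of [4, 15] do not require $\tilde y_1\in S_o(x)$; see [17, Remark 3.8]. The proof of Theorem 3.3(ii) does not use this requirement either. With $v:=F(x,\tilde y_1)$, it applies to those conditions as well. The second example above shows that imposing the requirement does not lower the critical order.

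**Theorem 4.3** (critical order of the minmin problem). *Under (A1), the critical order is $n+m-2$.*

*Proof.* Since $f=0$, (A2) holds, and Theorem 3.3(iv) gives (a). For (b), use (4.2) with $j=1$ and $D'=D$. Let $\kappa_1$ be the digit map of $\mathcal C(1,N)$, and put
$$
F:=\tau-x_1-D\sum_{i=2}^nN^{i-2}\kappa_1(x_i).
$$
By (4.3), every $x\in E(D)\times\mathcal C(1,N)^{n-1}$ is stationary. The corresponding values fill $-E(N^{n+m-2})$. □

## 5. The pessimistic bilevel programming problem

Replacing $F$ by $-F$ turns $-\varphi_p$ into a function of the form $\varphi_o$. Section 3 therefore applies, now with several upper responses.

**Theorem 5.1** (critical orders of the pessimistic and minmax problems). *The pessimistic problem has critical order $(n+1)m$ under (A1), and $n(m-1)$ under (A1) and (A2). The minmax problem has critical order $n(m-1)$ under (A1).*

*Proof.* Property (a) follows from Theorem 3.3(i) and (iii). We prove (b).

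*The order $n(m-1)$.* One minmax example serves for both assertions. Use (4.2) with $j=n$ and $D'=D$, without $\mathcal C_0$. Put $f:=0$ and $F:=\ell(x)-\tau$.

For $x\in E(D)^n$, the points $y_1,\dots,y_n$ maximize $F(x,\cdot)$ over $K(x)$. By (4.3), they satisfy (1.2) for $-F$, with $x_i^*=e_i-\nabla\ell$ and $r_i=0$. Since $\sum_i\lambda_ix_i^*=0$, the point $x$ is stationary. The corresponding values fill $cE(N^{n(m-1)})$.

*The order $(n+1)m$.* Let $K(x)$ be the unit ball of $\mathbb R^m$, and put $Q:=N^m$. Place disjoint copies $\mathcal C^0,\dots,\mathcal C^n$ of $\mathcal C(m,Q)$ in its interior. Let $\ell_i(x):=x_i$ for $i\ge1$ and $\ell_0:=-\sum_{i\ge1}\ell_i$. Choose a $C^k$ function $F$ such that
$$
F(x,y)=\ell_i(x)+Q^i\kappa(y),\qquad\nabla_yF(x,y)=0\qquad(y\in\mathcal C^i).
$$
For each tuple $(y_i)\in\prod_i\mathcal C^i$, there is a unique pair $(x,v)$ with $F(x,y_i)=v$ for all $i$. Its value is $v=\frac1{n+1}\sum_iQ^i\kappa(y_i)$.

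Conversely, $x$ determines the tuple. Two tuples with the same $x$ satisfy
$$Q^i\big(\kappa(y_i)-\kappa(y_i')\big)=v-v'\qquad\text{for all }i.$$
If $v\ne v'$, the differences for $i=0$ and $i=2$ have ratio $Q^2$. But a nonzero difference of points of $E(Q)$ has modulus in $[\frac12B^{-\nu},QB^{-\nu}]$ for some $\nu$. So such a ratio is at most $2Q$ or at least $B/(2Q)$. Since $B\ge Q^4$ and $Q>2$, this is a contradiction. Thus $v=v'$, and the tuples coincide.

Let $f\ge0$ be smooth, with zero set the compact set of all pairs $(x,y_i)$ obtained in this way. At each such $x$ we have $S(x)=\{y_0,\dots,y_n\}$ and $\varphi_p(x)=v$. The stationarity system holds with zero multipliers and equal weights $\eta_j$. The corresponding values fill $\frac1{n+1}E(N^{(n+1)m})$. □

For $f=0$, MFCQ and local boundedness of $K$ imply the hypotheses of [17, Theorem 3.2]. Theorems 4.1, 4.3 and 5.1 therefore prove Theorem 1.1.

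**Remark 5.2** (the minmax obstruction is intrinsic). The interval of values in the minmax example is not an artifact of the convex hull in (1.3). By (4.1), for $\|x\|_\infty\le2$,
$$
\varphi_p(x)=\ell(x)-\min_i\operatorname{dist}(x_i,E(D)).
$$
Let each $z_i$ be the left endpoint of a gap of $E(D)$, and let $\rho>0$ be small. Near $z+\rho(1,\dots,1)$,
$$
\varphi_p(x)=\ell(z)+\sum_i\lambda_i(x_i-z_i)-\min_i(x_i-z_i)\ge\ell(z),
$$
with equality at that point. Such points $z$ are dense in $E(D)^n$, so every point of $E(D)^n$ is a limit of local minimizers. With data of class $C^{n(m-1)-1}$, every necessary optimality condition whose solution set is closed therefore holds at an interval of values in this example.
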